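# Efficient Inference for the Probability of Necessary Causation without Working Models: A Sharp Threshold in the Number of Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability of necessary causation (PN) can be estimated efficiently when the propensity score and the outcome regressions can be learned quickly. The assumptions that identify PN do not guarantee this. We determine when the causal mechanism alone is enough. Each individual follows a personal sufficient-cause model with $N$ components, and the propensity score is arbitrary apart from overlap. Up to logarithms, the minimax error with many risk factors is
$$n^{-1/2}+n^{-1}\,\mathbb E\sqrt{W\min(N,W)},$$
where $W$ is the largest number of sampled units with pairwise incomparable risk profiles. One weighting estimator attains this rate without knowing the law of $N$. For a fixed number $d\ge2$ of risk factors, there is a sharp threshold in the tail index of $N$. It is $1/2$ for arbitrary covariates and $(d-2)/(2d-2)$ for covariates with a bounded density. Above the threshold we attain the semiparametric efficiency bound, and below it no estimator is uniformly root-$n$ consistent. If the risk is only known to be monotone, root-$n$ estimation is possible exactly when there are at most two continuous risk factors. With $d\ge3$ and two-sided density bounds, the minimax error is $n^{-1/d}\exp\{-(\kappa+o(1))\sqrt{\log n}\}$ for an explicit $\kappa$.

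## 1 Introduction

Attribution asks whether an exposed person who fell ill would have stayed healthy without the exposure. Its standard measure is the probability of necessary causation (PN), whose counterpart for the unexposed is the probability of sufficient causation (PS) (Pearl, 1999).

Tian and Wu (2024) derived efficient influence functions for PN and PS under ignorability combined with either monotonicity or conditional independence of the potential outcomes. Their estimators are efficient when products of nuisance estimation errors are $o_P(n^{-1/2})$. Related theory covers projections of the conditional PN (Cuellar and Kennedy, 2020) and case-control sampling (Sui et al., 2026). Rate conditions of this kind are usually justified by smoothness, sparsity or parametric working models. Some restriction is unavoidable (Robins and Ritov, 1997), but these have no evident causal meaning.

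The stroke analysis of Tian and Wu suggests another source of regularity. It imposes monotonicity on six risk factors in turn, each time adjusting for the others. If a person's outcome is monotone in all risk factors together, it occurs when at least one combination of high enough factors is present. This is the sufficient-component cause model (Rothman, 1976; VanderWeele and Robins, 2007). Monotonicity in several causes has been used to identify attribution measures (Lu et al., 2023; Zhou and Sun, 2026). We ask whether it can also replace the working models.

The closest statistical results concern other function classes or other targets. Robins et al. (2008, 2009) study rates over Hölder classes, Zeng et al. (2024) treat unstructured discrete covariates, and van der Laan (2017) assumes bounded sectional variation. Han et al. (2019) and Biau (2026) estimate a multivariate monotone function itself. Hirshberg, Maleki and Zubizarreta (2019) and Hirshberg and Wager (2021) developed efficient estimation by balancing a Donsker class of outcome regressions, with no smoothness of the propensity score. We build on their principle. To our knowledge, the minimax rate and the root-$n$ threshold were not known for sufficient-cause models or for multivariate monotone risk.

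This paper makes three contributions.

1. We find the minimax error of PN, up to logarithms, in terms of the size of individual mechanisms and the width of the sample. We also locate the threshold for root-$n$ estimation in each fixed dimension.
2. We give an estimator that adapts to the unknown mechanism. Above the threshold it has the efficient influence function of Tian and Wu under either set of identifying assumptions, with no rate condition on any nuisance function.
3. For monotone risk alone, we find the critical dimension and the minimax rate, including the constant in its subpolynomial factor.

Section 2 gives the setup. Section 3 presents the minimax bounds and the estimator, and Section 4 its large-sample properties. Section 5 treats PS and Section 6 concludes. Proofs are in the Appendix.

## 2 Setup

### 2.1 Notation

We observe $n$ independent copies of $(X,A,Y)$. Here $A$ is a binary exposure, $X\in\mathbb R^d$ contains the other risk factors, and $Y=AY^1+(1-A)Y^0$ is a binary outcome. PN and PS are
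$$\beta=\mathbb P(Y^0=0\mid A=1,Y=1),\qquad \gamma=\mathbb P(Y^1=1\mid A=0,Y=0).$$
Write $e(x)=\mathbb P(A=1\mid X=x)$, $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$ and $\pi=\mathbb E[AY]$. Let $\mathbb E_n$ denote the sample mean, and put $\hat\pi=\mathbb E_n[AY]$ and $\|v\|_n^2=\mathbb E_n[(1-A)v^2]$. Vectors are compared coordinatewise. A set $U$ is an *upper set* if $x\in U$ and $x'\ge x$ imply $x'\in U$.

### 2.2 Identifiability Assumptions

Fix $\epsilon\in(0,1/4]$.

**Assumption 1 (Ignorability and Overlap).** $(Y^0,Y^1)\perp A\mid X$, $\ 0<e(X)\le1-\epsilon$, and $\pi\ge\epsilon$.

**Assumption 2 (Monotonicity).** $Y^0\le Y^1$.

**Assumption 3 (Conditional Independence).** $Y^0\perp Y^1\mid X$.

Throughout, we impose Assumption 1 and one of Assumptions 2 and 3. Results hold for either choice unless stated otherwise. Set $T=A$ under Assumption 2 and $T=AY$ under Assumption 3, and define
$$w(x)=\frac{\mathbb E[T\mid X=x]}{1-e(x)}\in[0,1/\epsilon].$$

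**Lemma 1 (Tian and Wu, 2024, Lemma 1 and Theorem 1).** PN is identified as $\beta=1-\mathbb E[T\mu_0(X)]/\pi$. Its efficient influence function in the nonparametric model is
$$\phi=\pi^{-1}\big[(1-\beta)AY-T\mu_0(X)-(1-A)w(X)\{Y-\mu_0(X)\}\big].$$

### 2.3 Sufficient Causes

A *component* is a condition $x_j\ge t$ or $x_j>t$, with $t\in[-\infty,\infty]$. A *sufficient cause* is a conjunction of components, so it defines an orthant. A *formula* is a disjunction of sufficient causes. Its *size* is its total number of components, counted with repetition. For fixed $d$, the size of a reduced formula is within a factor $d$ of its number of sufficient causes.

**Assumption 4 (Sufficient Causes).** There is a random upper set $U$ such that $\mu_0(x)=\mathbb P(x\in U)$. There is also a random variable $N\in\{1,2,\dots,\infty\}$ such that, when $N<\infty$, the set $U$ is defined by a formula of size at most $N$.

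This holds if $Y^0=1\{X\in U\}$ and the response type $U$ is independent of $(X,A)$. Different people may have different formulas, so $\mu_0$ need not be continuous or sparse. If $N$ is unrestricted, Assumption 4 says exactly that $\mu_0$ is nondecreasing: take $U=\{\mu_0\ge V\}$ with $V$ uniform on $[0,1]$. Factors that act in both directions are covered by appending their negatives to $X$. We assume no regularity of $e$ or $\mu_1$.

The *width* $W_n$ is the largest number of pairwise incomparable vectors among $X_1,\dots,X_n$. It is observable and lies between $1$ and $n$. By Dilworth's theorem (Dilworth, 1950), the sample can be partitioned into $W_n$ *chains*, that is, totally ordered subsets.

## 3 Proposed Method

### 3.1 Minimax Bounds of PN

For a given model, let $\mathcal R_n=\inf_{\tilde\beta}\sup_{\mathbb P}\mathbb E|\tilde\beta-\beta|$, where the infimum is over all estimators.

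**Theorem 1 (Minimax Bounds).** Let $\bar N$ be any random variable in $\{1,2,\dots,\infty\}$, and let $\bar W\in\{1,\dots,n\}$. Consider all laws satisfying Assumption 4 with $N$ stochastically at most $\bar N$ and $\mathbb EW_n\le\bar W$. Put
$$\Delta_n=n^{-1}\,\mathbb E\sqrt{\bar W\min(\bar N,\bar W)}.$$
There are positive constants $c,C,n_0$, depending only on $\epsilon$, such that for $n\ge n_0$:

(a) for every $d$, $\ \mathcal R_n\le C\{n^{-1/2}+\Delta_n\log^3(nd)\}$;

(b) for every $d\ge2\bar W$, $\ \mathcal R_n\ge c\{n^{-1/2}+\Delta_n/\log^3n\}$.

The term $\Delta_n$ is the cost of adjusting for confounding without a model for the exposure. With monotone risk alone it equals $\bar W/n$. With arbitrary covariates and at most $k\le n$ components per person it equals $\sqrt{k/n}$, and the dimension enters only through a logarithm.

For polynomial tails, the same rate holds in every fixed dimension $d\ge2$.

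**Theorem 2 (Threshold for Root-$n$ Estimation).** Fix $d\ge2$, $\alpha\ge0$ and $L\ge4$. Consider all laws satisfying Assumption 4 with $\mathbb P(N\ge k)\le Lk^{-\alpha}$ for every $k\ge1$, under either covariate model below.

| Covariate model | $\omega$ | Threshold $\alpha^*$ |
|---|---|---|
| Arbitrary law on $\mathbb R^d$ | $1$ | $1/2$ |
| Density at most $L$ on $[0,1]^d$ | $1-1/d$ | $(d-2)/(2d-2)$ |

(a) If $\alpha>\alpha^*$, then $\mathcal R_n\asymp n^{-1/2}$.

(b) If $\alpha\le\alpha^*$, then $\mathcal R_n$ equals $n^{-1+\omega(1-\alpha)}$ up to powers of $\log n$. In particular, $\sqrt n\,\mathcal R_n\to\infty$ when $\alpha<\alpha^*$.

The threshold never exceeds $1/2$. A finite mean number of sufficient causes is therefore more than enough in any fixed dimension. With four continuous covariates, the number in the stroke analysis, the threshold under a bounded density is $1/3$.

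Tian and Wu show that knowing the propensity score lowers the efficiency bound under both identifying assumptions. Its effect on the rate is very different in the two cases.

**Proposition 1 (Known Propensity Score).**

(a) Under Assumption 2, if $e$ is known, then $\mathcal R_n\le Cn^{-1/2}$ even without Assumption 4.

(b) Under Assumption 3, the lower bounds of Theorems 1 and 2 still hold when $e\equiv1/2$ is known.

Conditional independence has the smaller efficiency bound in Corollary 1 of Tian and Wu. Yet in a randomized trial it can give a polynomially slower rate than monotonicity.

### 3.2 Proposed Estimator

We weight the unexposed units so that they match the units with $T=1$ on every upper set. Simple sets must be matched more closely than complicated ones. Let $\Lambda=\log(nd)$.

**Algorithm 1.**

*Step 1 (ordering).* Relabel the units in one of two ways.

- *Chain order.* Partition the sample into $W_n$ chains. List the chains one after another, each in increasing order.
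- *Grid order.* Rank the units in each coordinate, breaking ties by index. Cut each ranking into $m=\lceil n^{1/(d+1)}\rceil$ consecutive slabs of at most $\lceil n/m\rceil$ units. List the units cell by cell in the resulting grid.

*Step 2 (tolerances).* Let $\mathcal S$ consist of the sets $S_U=\{i:X_i\in U\}$, with $U$ an upper set. For $S\in\mathcal S$, define the crossing number
$$\chi(S)=\sum_{i=1}^n|1_S(i)-1_S(i+1)|,\qquad 1_S(n+1)=0.$$
Let $\ell(S)$ be the smaller of $\chi(S)$ and the least size of a formula that selects exactly $S$ from the sample.

*Step 3 (weights).* Let $\hat w$ minimize $\|v\|_n$ subject to
$$\Big|\sum_{i\in S}\{T_i-(1-A_i)v_i\}\Big|\le\Lambda^3\sqrt{\chi(S)\ell(S)}\qquad\text{for all }S\in\mathcal S.\tag{1}$$
Set $\hat w=0$ if (1) is infeasible.

*Step 4 (estimator).* Set $\hat\beta=1-\mathbb E_n[(1-A)\hat wY]/\hat\pi$, with $\hat\beta=0$ if $\hat\pi=0$.

The algorithm uses neither $\epsilon$ nor the law of $N$. After truncation to $[0,1]$, it attains all the upper bounds in Theorems 1 and 2. We use the chain order, except that the grid order is used for arbitrary covariates in Theorem 2(a). Minimum-norm weights under approximate balance constraints are due to Zubizarreta (2015). The choice of constraints and tolerances is what gives the rates above.

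## 4 Asymptotic Properties

### 4.1 Robustness to the Propensity Score

The true weights $w(X_i)$ leave imbalances of order $\sqrt n$, and (1) can demand much less. The main step is to show that a small perturbation of the true weights meets all the constraints, however irregular $e$ is.

**Proposition 2 (Existence of Balancing Weights).** Under Assumption 1, let the ordering be any function of $X_1,\dots,X_n$, and let $n\ge n_0(\epsilon)$. With probability at least $1-1/n$, some weights $w^\circ$ satisfy (1) and
$$\max_i|w_i^\circ-w(X_i)|\le\epsilon^{-1}\Lambda^{-1/4}.$$

The proof moves along the ordering and lets each unexposed unit cancel a small fraction of the imbalance accumulated so far. Orderings with few crossings come from geometric discrepancy theory (Chazelle and Welzl, 1989; Matoušek, Welzl and Wernisch, 1993). The feedback resembles the self-balancing walk of Alweiss, Liu and Sawhney (2021). In those settings one chooses the signs, whereas here the exposures are given.

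The constraints also yield inference on both sides of the threshold.

**Corollary 1 (Finite-Sample Interval).** Suppose Assumption 4 holds with $N$ stochastically at most $\bar N$, and use the chain order. Report $[0,1]$ if (1) is infeasible or $\hat\pi=0$. Otherwise report
$$\hat\beta\pm\frac1{\hat\pi}\left\{(2+\|\hat w\|_n)\sqrt{\frac{\log(4/\eta)}{2n}}+\frac{2\Lambda^3}{n}\,\mathbb E_{\bar N}\sqrt{W_n\min(\bar N,W_n)}\right\}.$$
For every $n$, this interval covers $\beta$ with probability at least $1-\eta$.

### 4.2 Asymptotic Normality and Efficiency

**Theorem 3 (Asymptotic Normality and Efficiency).** Fix a law satisfying Assumption 4, and suppose one of the following holds.

(a) The chain order is used, and $\sqrt n\,\Delta_n\log^3n\to0$, where $\Delta_n$ is computed with $\bar N=N$ and $\bar W=\lceil\mathbb EW_n\rceil$.

(b) The grid order is used, and $\mathbb EN^s<\infty$ for some $s>1/2$.

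(c) The grid order is used, (1) is imposed only on orthants, and $\mathbb EN^d<\infty$.

Then
$$\sqrt n(\hat\beta-\beta)=\sqrt n\,\mathbb E_n\phi+o_P(1)\xrightarrow{d}\mathcal N(0,\mathbb E\phi^2).$$
The variance is consistently estimated by $\mathbb E_n\hat\phi^2$. Here $\hat\phi$ uses $\hat\beta$, $\hat\pi$, $\hat w$ and any $[0,1]$-valued $\hat\mu_0$ with $\mathbb E_n(\hat\mu_0-\mu_0)^2=o_P(1)$.

Parts (a) and (b) cover every law above the thresholds in Theorem 2. Cross-fitted nearest-neighbour regression supplies a suitable $\hat\mu_0$ for every law (Stone, 1977). Part (c) needs a stronger moment condition, but it is a quadratic program with at most $(n+1)^d$ balance constraints.

### 4.3 Monotone Risk Alone

We now leave $N$ unrestricted. A simpler estimator, which we call *chain matching*, is then available. Match each exposed unit to the closest preceding unexposed unit in its chain, if there is one. Let $\hat w_i$ be the sum of $T$ over the units matched to $i$, apply Step 4, and truncate to $[0,1]$. This takes time polynomial in $n$ and $d$, because a minimum chain partition can be found by bipartite matching (Fulkerson, 1956).

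**Theorem 4 (Monotone Risk).** Suppose only that $\mu_0$ is nondecreasing.

(a) Chain matching has mean absolute error at most $C(\epsilon)\{n^{-1/2}+\mathbb EW_n/n\}$. Over covariate densities bounded by $L\ge4$ on $[0,1]^d$, we have $\mathcal R_n\asymp n^{-1/2}$ if and only if $d\le2$.

(b) Let $d\ge3$, $0<\underline g<1<\bar g$ and $\epsilon\le\underline g/2$. Over laws for which $X$ given $A=0$ has a density on $[0,1]^d$ with values in $[\underline g,\bar g]$,
$$\mathcal R_n=n^{-1/d}\exp\{-(\kappa+o(1))\sqrt{\log n}\},$$
where
$$\kappa=\frac2d\sqrt{(d-2)\tau},\qquad\tau=\log\frac{\sqrt{\bar g}+\sqrt{\underline g}}{\sqrt{\bar g}-\sqrt{\underline g}}.$$

In (b), the error is smaller than the usual matching bound $n^{-1/d}$ by more than any power of $\log n$. The proof pairs polynomial approximation with moment matching, following Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). Zeng et al. (2024) used moment matching for treatment effects, and Kong and Valiant (2018) used polynomial approximation of an inverse. The argument is akin to the analysis of Hölder functionals under a rough covariate density, a problem raised by Robins et al. (2008). We claim the result for monotone risk, and no priority for these devices.

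## 5 Extension to the Probability of Sufficient Causation

**Theorem 5 (PS).** Replace the bounds in Assumption 1 by $\epsilon\le e(X)<1$ and $\mathbb P(A=0,Y=0)\ge\epsilon$. Impose the structural assumptions on $\mu_1$ in place of $\mu_0$. Then Theorems 1–4 and Proposition 1 hold for $\gamma$, with $(A,Y)$ replaced by $(1-A,1-Y)$.

The same rates hold for the average effect on the exposed, $\{\pi-\mathbb E[A\mu_0(X)]\}/\mathbb E[A]$, without Assumption 2 or 3. Our upper bounds control the error in estimating $\mathbb E[A\mu_0(X)]$. Our lower bounds hold with $Y^1\equiv1$, in which case this effect equals $\beta$.

## 6 Conclusion

A sufficient-cause model can replace the rate conditions usually needed for efficient attribution. Whether it does depends on how many causes an individual has and on how many risk profiles are incomparable. We have determined this dependence and shown that no estimator improves the resulting thresholds.

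Several questions remain. The logarithmic factors in Theorems 1 and 2 are not sharp, so root-$n$ estimation at $\alpha=\alpha^*$ is settled only for bounded densities with $d=2$. The full program (1) can have exponentially many constraints, and we give polynomial-time procedures only for the cases in Theorems 3(c) and 4(a). The tolerances were chosen for the proofs, and we have not studied their numerical performance.

## References

Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *STOC*.

Biau, G. (2026). Influence as soft sparsity: Estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648.

Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4.

Cuellar, M. and Kennedy, E. H. (2020). A non-parametric projection-based estimator for the probability of causation, with application to water sanitation in Kenya. *J. R. Stat. Soc. A* 183.

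Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. *Ann. Math.* 51.

Fulkerson, D. R. (1956). Note on Dilworth's decomposition theorem for partially ordered sets. *Proc. Amer. Math. Soc.* 7.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lu, Z., Geng, Z., Li, W., Zhu, S. and Jia, J. (2023). Evaluating causes of effects by posterior effects of causes. *Biometrika* 110.

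Matoušek, J., Welzl, E. and Wernisch, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13.

Pearl, J. (1999). Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese* 121.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Rothman, K. J. (1976). Causes. *Am. J. Epidemiol.* 104.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

Sui, Z., Zhang, H., Xu, J. and Zeng, M. (2026). Retrospective causal attribution under case-control sampling. arXiv:2609.07721.

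Tian, Z. and Wu, P. (2024). Semiparametric efficient inference for the probability of necessary and sufficient causation. arXiv:2407.10185.

van der Laan, M. (2017). A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. *Int. J. Biostat.* 13.

VanderWeele, T. J. and Robins, J. M. (2007). The identification of synergism in the sufficient-component-cause framework. *Epidemiology* 18.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhou, L. and Sun, X. (2026). Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Amer. Statist. Assoc.* 110.

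## Appendix

Write $u_i=1-A_i$. Constants $c,C$ may change from line to line. In Theorem 1 they depend only on $\epsilon$. Elsewhere they may also depend on the fixed parameters of the model. We prove Proposition 2 first, since the other results use it.

### Proof of Proposition 2

Condition on the covariates and relabel the units in the given order. Define
$$\xi_i=T_i-u_iw(X_i),\qquad\zeta_i=1-\frac{u_i}{1-e(X_i)}.$$
The pairs $(\xi_i,\zeta_i)$ are independent and have mean zero, and both entries are bounded by $1/\epsilon$.

Let $\delta=\Lambda^{-2}$, and let $[x]$ denote $x$ clipped to $[-1,1]$. Starting from $D_0=0$, set
$$\rho_i=\xi_i+[\delta D_{i-1}]\zeta_i,\qquad D_i=(1-\delta)D_{i-1}+\rho_i=\sum_{j\le i}(1-\delta)^{i-j}\rho_j.$$
The $\rho_i$ are martingale differences bounded by $2/\epsilon$. For any fixed vector $v$, Azuma's inequality gives
$$\mathbb P\Big(\Big|\sum_jv_j\rho_j\Big|>x\Big)\le2\exp\Big(-\frac{\epsilon^2x^2}{8\sum_jv_j^2}\Big).\tag{2}$$

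The squared coefficients of $\delta D_i$ sum to at most $\delta$. Hence $\max_i|\delta D_i|\le\Lambda^{-1/4}<1$, except with probability $2n\exp(-\epsilon^2\Lambda^{3/2}/8)$. On this event no clipping occurs. Define
$$w_i^\circ=w(X_i)+\frac{\delta D_{i-1}}{1-e(X_i)}.$$
These weights are within the stated distance of $w(X_i)$, and
$$T_i-u_iw_i^\circ=\xi_i-\delta D_{i-1}(1-\zeta_i)=D_i-D_{i-1}.$$

Fix a nonempty $S\in\mathcal S$ and put $a_i=1_S(i)-1_S(i+1)$. Summation by parts gives
$$\sum_{i\in S}(D_i-D_{i-1})=\sum_ia_iD_i=\sum_j\rho_j\sum_{i\ge j}a_i(1-\delta)^{i-j}.$$
By Young's convolution inequality, the squared coefficients of the $\rho_j$ sum to at most $\chi(S)/\delta^2$. By (2), the tolerance for $S$ is exceeded with probability at most $2\exp\{-\epsilon^2\Lambda^2\ell(S)/8\}$.

A component selects one of at most $d(n+1)$ subsets of the sample. A formula is a sequence of components joined by "and" or "or", so formulas of size $k$ select at most $\{2d(n+1)\}^k$ subsets. A set is also determined by its crossing positions, so at most $n^k$ sets have $\chi(S)=k$. Thus at most $(8nd)^k$ sets have $\ell(S)=k$. The total failure probability is at most
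$$2ne^{-\epsilon^2\Lambda^{3/2}/8}+2\sum_{k\ge1}(8nd)^ke^{-\epsilon^2\Lambda^2k/8}.$$
This is at most $1/n$ for $n\ge n_0(\epsilon)$. ∎

### Error Decomposition and Proof of Corollary 1

Let $G=T\mu_0(X)-(1-\beta)AY$, which has mean zero and lies in $[-1,1]$. When $\hat\pi>0$,
$$\hat\pi(\hat\beta-\beta)=-\mathbb E_nG-\mathbb E_n[u\hat w\{Y-\mu_0(X)\}]+B_n,\qquad B_n=\mathbb E_n[(T-u\hat w)\mu_0(X)].\tag{3}$$
The weights are functions of $\mathcal D=(X_i,A_i,A_iY_i)_{i\le n}$. Given $\mathcal D$, the unexposed outcomes are independent with means $\mu_0(X_i)$. The middle term of (3) therefore has conditional mean zero and conditional variance at most $\|\hat w\|_n^2/(4n)$.

Take $(U,N)$ independent of the sample, so that $\mu_0(X_i)=\mathbb E_U1\{i\in S_U\}$. Whenever (1) is feasible,
$$|B_n|\le\frac{\Lambda^3}{n}\,\mathbb E_U\sqrt{\chi(S_U)\min\{N,\chi(S_U)\}}.\tag{4}$$
An upper set meets each chain in a final segment. In the chain order this gives $\chi(S_U)\le2W_n$, and so
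$$|B_n|\le\frac{2\Lambda^3}{n}\,\mathbb E_N\sqrt{W_n\min(N,W_n)}.\tag{5}$$
Corollary 1 follows from (3), (5) and Hoeffding's inequality, applied at level $\eta/2$ to each of the first two terms of (3). ∎

Let $\mathcal E$ be the event that (1) is feasible, $\|\hat w\|_n\le2/\epsilon$ and $\hat\pi\ge\epsilon/2$. It is determined by $\mathcal D$. By Proposition 2 and Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le2/n$ for large $n$. The truncated estimator therefore has mean absolute error at most
$$C\{n^{-1/2}+\mathbb E[|B_n|1_{\mathcal E}]\}.\tag{6}$$

### A Lemma for the Lower Bounds

For $a\in(0,1)$, put $\tau_a=\log\{(1+\sqrt a)/(1-\sqrt a)\}$. Take the degree-$K$ Chebyshev polynomial shifted to $[a,1]$, and let $p^{(0)},\dots,p^{(K)}$ be its extreme points. Lagrange interpolation gives coefficients $c_l$ such that $f(0)=\sum_lc_lf(p^{(l)})$ for every polynomial $f$ of degree at most $K$.

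The $c_l$ alternate in sign, so applying the identity to the Chebyshev polynomial gives $\sum_l|c_l|=\cosh(K\tau_a)$. Let $\nu$ be the probability measure with masses proportional to $|c_l|$, and let $s(p^{(l)})=\operatorname{sign}(c_l)$. Then
$$\int s(p)p^j\,d\nu=0\quad(1\le j\le K),\qquad\int s\,d\nu\ge e^{-K\tau_a}.\tag{7}$$

**Lemma 2.** Let $Q_1,\dots,Q_M$ be disjoint covariate cells. Fix $\lambda\le1/4$, $\iota\in\{0,1\}$, $h>0$, $q>0$, $\beta_0$, and numbers $b_z$ with $b_z\pm h\in[1/4,3/4]$. Suppose that for each sign $\pm$ and each $(p_z)\in(\operatorname{supp}\nu)^M$ there is a measure $\Gamma$ for $(X,A,Y)$ with the following properties.

1. It has finite mass at least one, and its normalization belongs to the model.
2. On $Q_z$, the measure $2n\Gamma$ gives mass $\lambda p_z$ to unexposed units, whose risk is $b_z\pm hs(p_z)$. It gives mass $\iota\lambda(p_z-a)$ to exposed non-cases.
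3. The law of position within each cell, and all remaining parts of $\Gamma$, do not depend on the sign or on $(p_z)$.
4. Its PN is $\beta=\beta_0\mp qh\sum_zs(p_z)$.

All these quantities may depend on $n$. If $Mh^2(4\lambda)^K\to0$ and $Me^{-2K\tau_a}\to\infty$, then $\mathcal R_n\ge qhMe^{-K\tau_a}/20$ for large $n$.

*Proof.* Draw the $p_z$ independently from $\nu$, and observe a Poisson process with intensity $2n\Gamma$. Under each sign the cells are independent. In one cell, the informative data are the number $j$ of unexposed units, the number of cases among them, and the number $r$ of exposed non-cases. Let $P_\pm$ be the mass functions of these counts after integrating over $p$.

Given $p$, the absolute log likelihood ratio between the signs is at most $8hj$. The inequality $|x-y|\le\frac12|\log(x/y)|(x+y)$, integrated over $p$, gives $|P_+-P_-|\le4hj(P_++P_-)$. Hence the squared Hellinger distance satisfies
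$$H^2\le\sum\frac{(P_+-P_-)^2}{P_++P_-}\le4h\sum j\,|P_+-P_-|.$$

Given $j$ and $p$, the two laws of the case count differ by $s(p)$ times the difference between $\mathrm{Bin}(j,b_z+h)$ and $\mathrm{Bin}(j,b_z-h)$. That difference has $\ell_1$ norm at most $4hj$. Thus
$$H^2\le16h^2\sum_{j\ge1,\,r\ge0}j^2\left|\int s(p)\,e^{-\lambda\{p+\iota(p-a)\}}\frac{(\lambda p)^j\{\iota\lambda(p-a)\}^r}{j!\,r!}\,d\nu\right|.$$
Expand the exponential in a power series with index $l$. Terms with $j+r+l\le K$ vanish by (7), because each contains a factor $p$. By the multinomial theorem,
$$H^2\le16h^2\sum_{t>K}\frac{t^2(4\lambda)^t}{t!}\le Ch^2(4\lambda)^K.$$
Squared Hellinger distance is subadditive over independent cells. The total variation distance between the two mixtures therefore tends to zero.

By Chebyshev's inequality, $\sum_zs(p_z)\ge Me^{-K\tau_a}/2$ with probability tending to one. With probability tending to one, the process also supplies $n$ independent draws from the normalized $\Gamma$. Suppose some estimator had risk below the stated bound. By Markov's inequality, comparing it with $\beta_0$ would recover each sign with error probability at most $1/10+o(1)$. This contradicts the total variation bound. ∎

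### Proof of Theorem 1

**Part (a).** The function $x\mapsto\sqrt{x\min(N,x)}=\min(\sqrt{Nx},x)$ is increasing and concave. Jensen's inequality and (5) give $\mathbb E[|B_n|1_{\mathcal E}]\le2\Lambda^3\Delta_n$. Now apply (6).

**Part (b).** Take $e\equiv1/2$, $Y^1\equiv1$ and constant $\mu_0=1/2\pm cn^{-1/2}$, with any admissible covariate law. Here $N=1$, and a two-point argument gives $\mathcal R_n\ge cn^{-1/2}$. This bound holds in all our models. Since $\Delta_n\le\bar W/n$, we may now assume $\bar W\ge\sqrt n$.

*A general construction.* Take $M\le n$ cells, with $M\to\infty$, and a further disjoint region $Q_0$. Set $K=\lceil\log n\rceil$, $a=K^{-2}$ and $\lambda=1/16$. Then $K\tau_a\le3$.

On $Q_0$, let $\Gamma$ give mass $1/2$ to exposed cases and mass $1/2$ to unexposed units with risk $1/4$. On each $Q_z$, use property 2 of Lemma 2 and give exposed cases mass $a/(32n)$. The total mass lies in $[1,17/16]$. After normalization, $0<e\le1/2$ and $\pi\ge1/3$.

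Under Assumption 2, take $\iota=0$ and $Y^1\equiv1$. Under Assumption 3, take $\iota=1$ and generate $Y^1$ independently of $Y^0$ given $X$. In the second case $e\equiv1/2$.

In both cases, property 4 holds with $q=a/(16n+Ma)$. Also $M4^{-K}\to0$. Provided the risks $b_z\pm hs(p_z)$ can be realized in the model, Lemma 2 gives
$$\mathcal R_n\ge c\,\frac{Mh}{n\log^2n}.\tag{8}$$

*Realizing the risks.* Fix $k\le\bar W$ with $\mathbb P(\bar N\ge k)>0$. Choose a power of two $J$ with $\bar W/2<kJ\le\bar W$. Use $M=kJ$ atoms as cells, arranged in $k$ blocks of $J$ atoms.

Let $\mathsf H$ be a $J\times J$ Hadamard matrix, with columns indexed by the atoms of a block. For each block and each of the $2J$ signed rows $\pm\mathsf H_l$, introduce a binary covariate. It equals one exactly at the atoms of that block where the signed row is positive. This uses $2M\le d$ coordinates, and the atoms have distinct nonzero covariate vectors. Let $Q_0=\{0\}$. The width is at most $M\le\bar W$.

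Any $\sigma\in\{\pm1\}^J$ can be written as $\sum_l\hat\sigma_l\mathsf H_l$ with $\sum_l\hat\sigma_l^2=1$. Hence $\sum_l|\hat\sigma_l|\le\sqrt J$, and $\sigma/\sqrt J$ is the mean of some distribution on the signed rows. In each block, take $\sigma_z=\pm s(p_z)$ and draw a signed row from this distribution. Form the disjunction of the $k$ corresponding covariates. This formula has size $k$, excludes $Q_0$, and includes atom $z$ with probability $1/2+\sigma_z/(2\sqrt J)$.

Let $U$ be this random set with probability $\varpi=\mathbb P(\bar N\ge k)/2$. Let it be the whole space with probability $1/4$, and empty otherwise. Then $N$ is stochastically at most $\bar N$. The risks have the required form, with $b_z=1/4+\varpi/2$ and $h=\varpi/(2\sqrt J)$. By (8),
$$\mathcal R_n\ge c\,\frac{\mathbb P(\bar N\ge k)\sqrt{k\bar W}}{n\log^2n}.$$
Finally, maximize over $k$ and use
$$\mathbb E\sqrt{\min(\bar N,\bar W)}\le\sum_{k\le\bar W}\frac{\mathbb P(\bar N\ge k)}{\sqrt k}\le(1+\log n)\max_{k\le\bar W}\sqrt k\,\mathbb P(\bar N\ge k).\tag{9}$$
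This proves (b). ∎

### Proof of Theorem 2

In both models, $\alpha>\alpha^*$ is equivalent to $\omega(1-\alpha)<1/2$.

**Upper bounds.** In the density model, divide the unit cube into $m^d$ half-open cubes, with $m=\lceil n^{1/d}\rceil$. They lie on at most $dm^{d-1}$ diagonals in direction $(1,\dots,1)$. Points in different cubes of one diagonal are comparable. Hence $W_n$ is at most $dm^{d-1}$ times the largest cube count. Each count is binomial with mean at most $L$, so the expected maximum is $O(\log n)$.

Thus $\mathbb EW_n\le Cn^\omega\log n$ in both models. The first inequality in (9) gives
$$\Delta_n\le Cn^{-1+\omega\max(1-\alpha,\,1/2)}\log^2n.\tag{10}$$
With Theorem 1(a), this proves every upper bound except the case $\omega=1$, $\alpha>1/2$.

For that case, use the grid order. Each component is constant on all but at most one slab in its coordinate. A formula of size $N$ is therefore constant on every cell outside at most $N$ slabs. It follows that
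$$\chi(S_U)\le m^d+N\lceil n/m\rceil\le CNn^{d/(d+1)},\tag{11}$$
with $m$ as in Algorithm 1.

Choose $s\in(1/2,1]$ with $s<\alpha$, so that $\mathbb EN^s\le C$. Interpolating between (11) and $\chi\le n$ gives $\chi(S_U)\le Cn(Nn^{-1/(d+1)})^{2s-1}$. By (4), on $\mathcal E$,
$$|B_n|\le C\Lambda^3\,n^{-1/2-(2s-1)/(2d+2)}\,\mathbb EN^s=o(n^{-1/2}).\tag{12}$$
Now apply (6).

**Lower bounds.** We use (8) with cells $Q_z$ and orthants $O_z$ such that $O_z$ contains $Q_z$ and misses $Q_0$ and all other cells.

For arbitrary covariates, take $M=n$ atoms $(z,n+1-z,0,\dots,0)$ and $Q_0=\{0\}$. Let $O_z=\{x_1\ge z,\ x_2\ge n+1-z\}$.

For the density model, let $m=\lfloor n^{1/d}\rfloor$ and index the half-open cubes by $z\in\{0,\dots,m-1\}^d$. The cells are the cubes in the middle layer, where $\sum_jz_j=\lfloor d(m-1)/2\rfloor$. There are $M\asymp m^{d-1}$ of them. Let $O_z=\{x\ge z/m\}$, and let $Q_0$ be the union of the lower layers, whose volume tends to $1/2$. Spread mass uniformly within each region. The density is then at most $4$ for large $n$.

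In both cases put $h=(dM)^{-\alpha}/4$. With probability $2h$, let $U$ be the union of those $O_z$ for which $\pm s(p_z)=1$. Let it be the whole space with probability $1/4$, and empty otherwise. The union has size at most $dM$, so $\mathbb P(N\ge k)\le k^{-\alpha}$. The risk on $Q_z$ is $1/4+h\pm hs(p_z)$. Since $M\asymp n^\omega$, (8) gives
$$\mathcal R_n\ge cn^{-1+\omega(1-\alpha)}/\log^2n.$$
Together with the bound $cn^{-1/2}$, this completes the proof. ∎

### Proof of Proposition 1

Under Assumption 2, a known $e$ determines $w=e/(1-e)$. The variable $uw(X)Y$ is bounded and has mean $\mathbb E[A\mu_0(X)]$, so its sample mean gives (a). Under Assumption 3, all the constructions above have $e\equiv1/2$, which gives (b). ∎

### Proof of Theorem 3

We first show that $B_n=o_P(n^{-1/2})$. In case (a) this follows from (5) and Jensen's inequality. In case (b) it follows from (12).

In case (c), the thresholds of a formula of size $N$ divide $\mathbb R^d$ into at most $(N+1)^d$ boxes. The indicator of each box is a signed sum of at most $2^d$ orthant indicators. By (11), each orthant has tolerance at most $C\Lambda^3n^{d/(2d+2)}=o(\sqrt n)$. The claim follows from $\mathbb EN^d<\infty$.

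Next we show that $\|\hat w-w\|_n=o_P(1)$. Let $\langle\cdot,\cdot\rangle_n$ be the inner product of $\|\cdot\|_n$. By Proposition 2 and the minimality of $\hat w$,
$$\|\hat w\|_n^2\le\|w\|_n^2+o_P(1).$$
If $g$ is an orthant indicator, then (1) and the law of large numbers give
$$\langle\hat w-w,g\rangle_n=\mathbb E_n[(T-uw)g]-\mathbb E_n[(T-u\hat w)g]=o_P(1).$$
The same holds for finite linear combinations of such indicators, and these are dense in $L_2(\mathbb P_X)$. On $\mathcal E$,
$$|\langle\hat w-w,w-g\rangle_n|\le3\epsilon^{-1}\|w-g\|_n.$$
Letting $g$ approach $w$ shows that $\langle\hat w-w,w\rangle_n=o_P(1)$. Consequently
$$\|\hat w-w\|_n^2=\|\hat w\|_n^2-\|w\|_n^2-2\langle\hat w-w,w\rangle_n\le o_P(1).$$

Given $\mathcal D$, the variable $\sqrt n\,\mathbb E_n[u(\hat w-w)(Y-\mu_0)]$ has mean zero and variance at most $\|\hat w-w\|_n^2$. It is therefore $o_P(1)$. Substituting in (3) and using $\hat\pi\to\pi$ gives the expansion, and the central limit theorem gives normality.

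Finally,
$$\|\hat w(Y-\hat\mu_0)-w(Y-\mu_0)\|_n\le\|\hat w-w\|_n+\epsilon^{-1}\|\hat\mu_0-\mu_0\|_n=o_P(1).$$
Thus $\mathbb E_n(\hat\phi-\phi)^2=o_P(1)$, which proves that the variance estimator is consistent. ∎

### Proof of Theorem 4(a)

Condition on the covariates. A run of exposed units starting at a fixed position in a chain has length at least $r$ with probability at most $(1-\epsilon)^r$. Each weight is at most the length of the run that follows its unit, so $\mathbb E\|\hat w\|_n^2\le2/\epsilon^2$.

An upper set meets a chain in a final segment. Its imbalance on that chain is at most the length of the run of exposed units at the start of the segment, which has mean at most $1/\epsilon$. Summing over chains and averaging over $U$ gives $\mathbb E|B_n|\le\mathbb EW_n/(n\epsilon)$. The risk bound follows from (3).

For $d=1$, we have $W_n=1$. For $d=2$, the probability that $r$ uniform points are pairwise incomparable is $1/r!$. Hence
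$$\mathbb P(W_n\ge r)\le\binom nr\frac{L^r}{r!}\le\Big(\frac{e^2Ln}{r^2}\Big)^r,$$
and $\mathbb EW_n\le C\sqrt n$. For $d\ge3$, Theorem 2 with $\alpha=0$ rules out the root-$n$ rate. ∎

### Proof of Theorem 4(b)

Fix $\eta\in(0,1-2/d)$.

**Lower bound.** Choose $\underline g<g'<1<g''<\bar g$ and put $a=g'/g''$. Set
$$t=\sqrt{(d-2)\tau_a\log n},\qquad m=\lceil(ne^t)^{1/d}\rceil,\qquad K=\Big\lceil\frac{(1-2/d+\eta)\log n}{t}\Big\rceil.$$
Divide the unit cube into $m^d$ cubes, and use $M=\lfloor\varrho m^d\rfloor$ of them as cells, where $\varrho>0$ is a small constant.

Take $Y^1\equiv1$, so that Assumptions 2 and 3 both hold. Let $\Gamma$ give exposed units density one. Give unexposed units density $g''p_z$ on cell $z$ and density one elsewhere. For small $\varrho$, the normalized unexposed density lies in $[\underline g,\bar g]$. Also $1-e\ge\underline g/2$ and $\pi\ge1/3$.

Let $b_z=1/3+\sum_jz_j/(3dm)$ and $h=1/(12dm)$. Set $\mu_0=b_z\pm hs(p_z)$ on the cells and $\mu_0=b_z$ on the other cubes. Each coordinate step increases $b_z$ by $4h$, so $\mu_0$ is nondecreasing.

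This is the setting of Lemma 2 with $\iota=0$, $q=m^{-d}$ and $\lambda=2ng''/m^d\le2g''e^{-t}$. Its conditions hold because
$$Mh^2(4\lambda)^K\le n^{-\eta+o(1)},\qquad Me^{-2K\tau_a}=n^{1+o(1)}.$$
Therefore $\mathcal R_n\ge cn^{-1/d}\exp(-t/d-K\tau_a)$. Let $\eta\downarrow0$, $g'\downarrow\underline g$ and $g''\uparrow\bar g$. The coefficient of $\sqrt{\log n}$ in $t/d+K\tau_a$ then tends to $\kappa$.

**Upper bound.** Let $g_0$ and $g_1$ be the densities of $X$ given $A=0$ and given $T=1$. Assumption 1 gives $g_1\le\bar g/\epsilon^2$. Since $\mathbb ET$ and $\pi$ can be estimated at the root-$n$ rate, it suffices to estimate $\vartheta=\int g_1\mu_0$.

Take independent subsamples of $\mathrm{Poisson}(n')$ size from the two groups, with $n'=\epsilon n/4$. Enough observations are available except with exponentially small probability. We may ignore that event, because the final estimator is truncated to $[0,1]$.

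*Step 1: a multiresolution expansion.* Let $\mathcal Q_j$ be the partition into $2^j$ congruent boxes obtained by halving the coordinates cyclically. Let $p_Q,q_Q,v_Q$ be the averages of $g_0,g_1,g_0\mu_0$ over $Q$, and define
$$\vartheta_j=2^{-j}\sum_{Q\in\mathcal Q_j}q_Qv_Q/p_Q.$$
There are at most $C2^{j(1-1/d)}$ diagonals of boxes. Along each diagonal, the oscillations of $\mu_0$ sum to at most one. Hence
$$2^{-j}\sum_{Q\in\mathcal Q_j}\operatorname{osc}_Q(\mu_0)\le C2^{-j/d},\qquad|\vartheta_j-\vartheta|\le C2^{-j/d}.\tag{13}$$
Label the two halves of $Q$ by $1$ and $2$. Direct calculation gives
$$\vartheta_{j+1}-\vartheta_j=2^{-j-1}\sum_{Q\in\mathcal Q_j}\frac{(q_1p_2-q_2p_1)(v_1p_2-v_2p_1)}{p_1p_2(p_1+p_2)}.\tag{14}$$
The ratios $v_1/p_1$ and $v_2/p_2$ are weighted averages of $\mu_0$ within $Q$. Each numerator in (14) is therefore at most $C\operatorname{osc}_Q(\mu_0)$ in absolute value.

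*Step 2: polynomial approximation.* Let $\mathsf T_l$ be the Chebyshev polynomials. For $p\in[\underline g,\bar g]$, the Poisson kernel expansion gives
$$\frac1p=\frac1{\sqrt{\underline g\bar g}}\left\{1+2\sum_{l\ge1}e^{-\tau l}\,\mathsf T_l\Big(\frac{\bar g+\underline g-2p}{\bar g-\underline g}\Big)\right\}.$$
Multiply the expansions at $p_1$, $p_2$ and $(p_1+p_2)/2$, and keep the terms whose indices sum to at most $K$. After division by two, this approximates $1/\{p_1p_2(p_1+p_2)\}$ with uniform error $C(K+1)^2e^{-\tau K}$. By (13), substituting it in (14) changes that sum by at most
$$C2^{-j/d}(K+1)^2e^{-\tau K}.\tag{15}$$

*Step 3: unbiased estimation.* Each summand is now a polynomial in the six quantities $q_i$, $v_i$ and $p_i-v_i$, for $i=1,2$. Its degree is at most $K+4$, and its absolute coefficients sum to at most $C^{K+1}$.

For each of these quantities $x$, we observe an independent count $Z\sim\mathrm{Poisson}(\lambda_jx)$, where $\lambda_j=n'2^{-j-1}$. With $(Z)_r$ the falling factorial, $(Z)_r/\lambda_j^r$ is unbiased for $x^r$, and
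$$\mathbb E\Big[\frac{(Z)_r^2}{\lambda_j^{2r}}\Big]=\sum_{l=0}^r\binom rl^2l!\,\frac{x^{2r-l}}{\lambda_j^l}\le x^r\Big(x+\frac r{\lambda_j}\Big)^r.$$
Counts in different boxes are independent. We therefore obtain an unbiased estimator of the approximated increment, with variance at most
$$2^{-j}\{C(K+4)(1+\lambda_j^{-1})\}^{K+4}.\tag{16}$$

*Step 4: choosing the degrees.* Choose $j_0$ with $\lambda_{j_0}\asymp\log^2n$. Estimate $\vartheta_{j_0}$ by $\sum_QZ_Q\bar Y_Q/n'$. Here $Z_Q$ counts the units with $T=1$ in $Q$, and $\bar Y_Q$ is the mean unexposed outcome there, or zero if there is none. The bias is at most $e^{-c\log^2n}$. Each product has variance $O(\lambda_{j_0})$, so the estimator has variance $O(1/n)$.

Put $t_j=\max\{0,\log(1/\lambda_j)\}$, and let $j_1$ be the first level with $t_j\ge(\log n)^{2/3}$. For $j_0\le j<j_1$, add the estimated increment with degree
$$K_j=\left\lfloor\frac{(1-2/d-\eta)\log n}{t_j+(\log n)^{1/3}}\right\rfloor.$$
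There are $O(\log n)$ levels, and $2^{-j}\le Cn^{-1}e^{-t_j}\log^2n$. Moreover,
$$(K_j+4)\log\{C(K_j+4)(1+\lambda_j^{-1})\}\le(1-2/d-\eta+o(1))\log n.$$
By (16), the standard deviations of the increments sum to at most $n^{-1/d-\eta/2+o(1)}$.

The arithmetic–geometric mean inequality gives
$$t_j/d+\tau K_j\ge2\sqrt{\tau(1-2/d-\eta)(\log n)/d}-O\{(\log n)^{1/3}\}.$$
By (15), the total approximation bias is therefore at most
$$n^{-1/d}\exp\Big\{-\Big(2\sqrt{\tau(1-2/d-\eta)/d}+o(1)\Big)\sqrt{\log n}\Big\}.$$
By (13), stopping at $j_1$ costs at most $n^{-1/d}\exp\{-c(\log n)^{2/3}\}$, which is smaller. Letting $\eta\downarrow0$ gives the constant $\kappa$. ∎

### Proof of Theorem 5

Put $\tilde A=1-A$ and $\tilde Y^a=1-Y^{1-a}$. Assumptions 2 and 3 are preserved, and $\gamma$ is the PN of the transformed variables. Their unexposed risk is $1-\mu_1(x)=1-\mathbb P(x\in U)$.

The bias $B_n$ now has one extra term, the imbalance of the whole sample. The whole space is an upper set of size one, so this term obeys the same bounds as before. The oscillation bound (13) is unchanged. All upper bounds and the proof of Theorem 3 therefore apply.

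In the lower bounds, replace each unexposed risk by one minus itself. This preserves the interval $[1/4,3/4]$ and exchanges the two signs in Lemma 2, so those proofs apply as well. ∎
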